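# The possible detection boundaries of sparse location mixtures with bounded unimodal noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In a sparse two-point location mixture, a fraction $m^{-\gamma}$ of $m$ observations is shifted, where $1/2<\gamma<1$. Jiang calibrates the shift by the maximum of $m^r$ null observations and obtains detection boundaries $r=\rho(\gamma)$ for Gaussian and Cauchy noise. We determine how far these results extend among bounded unimodal densities that have mode zero and are positive on the right half-line. The only possible boundaries are the lines $\theta(2\gamma-1)$, $0\le\theta\le1$, and the generalised Gaussian curves of Donoho and Jin. For each we give a necessary and sufficient condition on the tail. In particular, the Cauchy boundary holds exactly when $\bar F(x)=x^{-1+o(1)}$, and the Gaussian boundary holds exactly when $-\log\bar F$ is regularly varying with index two.

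If the noise also has a tail index in $(0,\infty]$, no other monotone function of $m^r$ produces a new bounded boundary, apart from a rescaling. We exhibit a smooth log-concave density with no boundary under the block maximum calibration. We also show that unimodality cannot be dropped: without it, densities with the Cauchy tail probability realise an infinite-dimensional family of boundaries.

**Keywords:** Block maxima, detection boundary, domain of attraction, heavy-tailed distribution, regular variation, sparse mixture.

## 1 Introduction

Detection boundaries are usually computed one noise distribution at a time. Here we study the converse problem: we assume only that a boundary exists, and ask what it can be.

### 1.1 Background

**Ingster's and Donoho and Jin's curves.** Ingster (1997) and Donoho and Jin (2004) found the boundary for Gaussian noise. For densities proportional to $\exp(-|x|^a/a)$, Donoho and Jin obtained $2\gamma-1$ when $a\le1$, and for $a>1$ the curve

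$$
\rho_a(\gamma)=\begin{cases}(2^{1/(a-1)}-1)^{a-1}(\gamma-\tfrac12), & \tfrac12<\gamma\le1-2^{-a/(a-1)},\\ \{1-(1-\gamma)^{1/a}\}^a, & 1-2^{-a/(a-1)}<\gamma<1.\end{cases}\tag{1.1}
$$

**Cai and Wu's formula.** Cai and Wu (2014) used the Hellinger distance to compute boundaries when a rescaled log-likelihood ratio converges uniformly. Ditzhaus (2019) weakened this assumption, and Kotekal (2022) replaced it by a large deviation principle. Cai and Wu also described the limits that can occur when the null is Gaussian and the alternative is arbitrary. These works do not identify the location families that have a boundary.

**Arias-Castro and Ying's tail classes.** The closest earlier work is Arias-Castro and Ying (2019). They showed that oracle threshold tests reach the curves of Donoho and Jin when the log-tail is regularly varying. For power-law tails they showed that scan tests reach a linear boundary which threshold tests miss.

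**Jiang's calibration.** Jiang (2020, Definition 3.2.2) proposed one calibration for every noise distribution, in which the shift has the order of the maximum of $m^r$ null observations. Proposition 3.4.1 of that thesis describes a curve separating the detectable and non-detectable parameters. A Kullback–Leibler criterion then gives $\rho_2$ for Gaussian noise and $\gamma-1/2$ for Cauchy noise.

### 1.2 Motivation and innovation

A common calibration makes it possible to ask for a counterpart of the extremal types theorem (Gnedenko, 1943). Which curves occur, and which distributions lead to each of them?

We answer both questions for the unimodal densities of Condition 2.1.1, with no assumption of symmetry, smoothness or tail regularity. The curves in the answer are known, and our sufficiency proofs extend the calculations above. The main new result is necessity: the list is complete, and the existence of a boundary forces one of four explicit tail conditions.

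### 1.3 Outline

Section 2 expresses the boundary through a single exponent. Section 3 proves the classification and treats other calibrations. Section 4 gives the construction without unimodality, and Section 5 concludes.

## 2 Testing globally under a general noise

### 2.1 Problem set-up

Let $F$ have density $f$, and let $G$ have density $g=f(\cdot-\mu)$ with $\mu\ge0$. From $m$ independent observations we test

$$
H_0^{(m)}:X_i\sim F\quad\text{against}\quad H_1^{(m)}:X_i\sim(1-\varepsilon)F+\varepsilon G,\qquad\varepsilon=m^{-\gamma},\quad\tfrac12<\gamma<1.
$$

**Condition 2.1.1 (U).** The density $f$ is bounded, non-decreasing on $(-\infty,0]$, and non-increasing and strictly positive on $[0,\infty)$.

For $x\ge0$ write $\bar F(x)=\int_x^\infty f$, and put

$$
\Lambda(x)=-\log\bar F(x),\qquad\varphi(x)=-\log f(x),\qquad Q(L)=\inf\{x\ge0:\Lambda(x)\ge L\}.
$$

Under (U), $Q$ is continuous and tends to infinity, and $\Lambda(Q(L))=L$ for $L\ge\Lambda(0)$.

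**Definition 2.1.2 (Detection boundary).** A *calibration* is a non-decreasing function $M:(0,\infty)\to[0,\infty)$, and it sets $\mu=M(r\log m)$. The pair $(\gamma,r)$ is *detectable* if the smallest sum of the two error probabilities tends to zero, and *non-detectable* if it tends to one. A bounded function $\rho:(1/2,1)\to[0,\infty)$ is the *detection boundary* if, for all $\gamma$ and all $r>0$, the pair is detectable when $r>\rho(\gamma)$ and non-detectable when $r<\rho(\gamma)$.

The *block maximum calibration* is $M=Q$. The maximum of $m^r$ null observations falls below $Q(r\log m)$ with probability tending to $1/e$. This calibration gives $\mu\sim\sqrt{2r\log m}$ for Gaussian noise and $\mu\sim m^r/\pi$ for Cauchy noise.

Throughout, $C$ denotes a constant that does not depend on $L$ or $\mu$.

### 2.2 Likelihood ratio test for mixture models

In this subsection $G\ll F$, which holds under (U) and for every positive density. For $D,S>0$, put $z=g/f$ and

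$$
I(\mu;D,S)=\int g\min(e^S,e^{-D}z),\qquad K(\mu,S)=\log\sup\Big\{\frac{G(A)^2}{F(A)}:G(A)\ge e^{-S}\Big\}.
$$

The next lemma combines the Hellinger reduction of Cai and Wu (2014) with the counts over sets used by Arias-Castro and Ying (2019) and Kotekal (2022).

**Lemma 2.2.1.**

i) Let $D=(2\gamma-1)\log m$ and $S=(1-\gamma)\log m$. The pair $(\gamma,r)$ is detectable if and only if $I\to\infty$, and non-detectable if and only if $I\to0$.

ii) For all $D,S,S'>0$,

$$
\tfrac14\min\{e^{S-S'},e^{K(\mu,S')-D}\}\le I(\mu;D,S)\le e^{-D}+e^{S-S'}+(S+D)e^{K(\mu,S')-D}.\tag{2.1}
$$

iii) If $G(B)\le e^{-S}/2$, then $K(\mu,S)\le\log\big(4\int_{B^c}g^2/f\big)$.

*Proof.* i) The squared Hellinger distance for one observation is $H^2=\int f\{\sqrt{1+\varepsilon(z-1)}-1\}^2$. The smallest error sum tends to zero exactly when $mH^2\to\infty$, and to one exactly when $mH^2\to0$. Also $I=m\int f\min(\varepsilon z,\varepsilon^2z^2)$. On $\{z>2\}$ the integrands of $I$ and $mH^2$ agree up to absolute constants. The set $\{z\le2\}$ contributes at most $4m\varepsilon^2\to0$ to each.

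ii) Let $G(A)\ge e^{-S'}$ and $t=G(A)/(2F(A))$. Then $G(A\cap\{z<t\})\le G(A)/2$, so $I\ge\frac12G(A)\min(e^S,e^{-D}t)$. Taking the supremum over $A$ gives the lower bound.

Next, $G(z>t)\ge tF(z>t)$, so the definition of $K$ gives $G(z>t)\le e^{-S'}+e^{K(\mu,S')}/t$. Insert this, for $t>1$, into

$$
I=e^{-D}\int_0^{e^{S+D}}G(z>t)\,dt.
$$

iii) If $G(A)\ge e^{-S}$, then $G(A)\le2G(A\setminus B)$. By the Cauchy–Schwarz inequality, $G(A\setminus B)^2\le F(A)\int_{B^c}g^2/f$. ∎

We consider the limit

$$
\Delta(r,\sigma)=\lim_{L\to\infty}\frac{K(M(rL),\sigma L)}{L},\qquad r,\sigma>0.\tag{2.2}
$$

**Proposition 2.2.2 (Exponent of a boundary).**

i) Suppose that (2.2) exists and is either finite and continuous or identically infinite. Then $(\gamma,r)$ is detectable if $\Delta(r,1-\gamma)>2\gamma-1$, and non-detectable if $\Delta(r,1-\gamma)<2\gamma-1$.

ii) Assume (U), and suppose that a boundary $\rho$ exists. Then (2.2) exists. If $\rho\equiv0$, then $\Delta\equiv\infty$. Otherwise $\Delta$ is finite, continuous and non-decreasing in each argument, and $\Delta(r,\sigma)\ge r/\sup\rho$.

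*Proof.* For i), use Lemma 2.2.1 with $S'/\log m$ slightly below or slightly above $1-\gamma$.

For ii), let $Y\sim F$ and $Z_\mu(y)=f(y)/f(y+\mu)$, so that $I=\mathbb E\min\{e^S,e^{-D}Z_\mu(Y)\}$. Let $\mu\le\mu'$. By (U), $Z_\mu(y)\le1$ if $y+\mu<0$, and $Z_\mu(y)\le Z_{\mu'}(y)$ otherwise. Hence

$$
I(\mu;D,S)\le I(\mu';D,S)+e^{-D}.\tag{2.3}
$$

For $d,\sigma>0$ define

$$
R(d,\sigma)=(d+2\sigma)\,\rho\Big(\frac{d+\sigma}{d+2\sigma}\Big).
$$

Take $m=\lfloor e^{(d+2\sigma)L}\rfloor$ and $\gamma=(d+\sigma)/(d+2\sigma)$ in Lemma 2.2.1 i). Then $D=dL+o(1)$ and $S=\sigma L+o(1)$. Using (2.3) to absorb the rounding in $\mu$, we find that

$$
I(M(rL);dL,\sigma L)\to\begin{cases}\infty,&r>R(d,\sigma),\\0,&r<R(d,\sigma).\end{cases}\tag{2.4}
$$

Since $I$ is monotone in $D$ and $S$, the function $R$ is non-decreasing in $d$ and non-increasing in $\sigma$. It is also homogeneous of degree one. Thus

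$$
R(td,\sigma)=tR(d,\sigma/t)\ge tR(d,\sigma)\quad(t\ge1),\qquad R(d,\sigma)\le R(d,0+)\le d\sup\rho.\tag{2.5}
$$

Set $\Delta(r,\sigma)=\sup\{d:R(d,\sigma)<r\}$. This is infinite if $\rho\equiv0$. Otherwise homogeneity and (2.5) show that it is finite and at least $r/\sup\rho$. It is homogeneous and non-decreasing in both arguments, and therefore continuous.

If $d<\Delta(r,\sigma)$, then $R(d,\sigma)<r$. If $d>\Delta(r,\sigma)$, then (2.5) gives $R(d,\sigma)>r$. Combining (2.4) with (2.1), for $\sigma_1<\sigma<\sigma_2$ all limit points of $K(M(rL),\sigma L)/L$ lie between $\Delta(r,\sigma_1)$ and $\Delta(r,\sigma_2)$. Let $\sigma_1,\sigma_2\to\sigma$. ∎

### 2.3 Tail distribution and density

We assume (U) until the end of Section 3. Monotonicity of $f$ gives

$$
\varphi(x)\ge\log x,\qquad\varphi(x+1)\ge\Lambda(x).\tag{2.6}
$$

For $L\ge\Lambda(0)$, the interval $[Q(L),Q(L+1)]$ has probability between $e^{-L-1}$ and $e^{-L}$. Therefore

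$$
e^{\varphi(Q(L))-L-1}\le Q(L+1)-Q(L)\le e^{\varphi(Q(L+1))-L},\tag{2.7}
$$

and in particular

$$
\varphi(Q(L))\le L+1+\log Q(L+1).\tag{2.8}
$$

**Lemma 2.3.1.**

i) If $\varphi\sim w\Lambda$ with $w\ge1$, then $\log Q(L)=(w-1)L+o(L)$.

ii) If $\Lambda(x)\sim\nu\log x$ with $0<\nu<\infty$, then $\varphi\sim(1+1/\nu)\Lambda$.

iii) If $\Lambda(x)/\log x\to\infty$, and either $\Lambda(x+1)\sim\Lambda(x)$ or $\varphi(x+1)\sim\varphi(x)$, then $\varphi\sim\Lambda$.

*Proof.* For i), sum the increments in (2.7). The upper bounds on $\varphi$ in ii) and iii) follow from (2.8). The lower bound in ii) follows from $f(x)\le2\bar F(x/2)/x$, and the one in iii) from (2.6). ∎

Restricting the sets in $K$ to half-lines $[\mu+y,\infty)$ with $y\ge0$ gives

$$
V(\mu,S)=\sup_{0\le y\le Q(S)}\{\Lambda(\mu+y)-2\Lambda(y)\}.
$$

**Lemma 2.3.2.** For $\Lambda(0)\le b\le S-1$,

$$
K(\mu,S)\ge\max\{V(\mu,S),\ \varphi(\mu)-C\},\tag{2.9}
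$$

$$
K(\mu,S)\ge\varphi(\mu+Q(b))-2b-2-\log Q(b+1),\tag{2.10}
$$

$$
K(\mu,S)\le\log\Big(4\int_{-\infty}^{Q(S+1)}fZ_\mu\Big)\le\varphi(\mu+Q(S+1))+C.\tag{2.11}
$$

*Proof.* The set $A=\mu+[Q(b),Q(b+1)]$ has $G(A)\ge e^{-b-1}$ and $F(A)\le Q(b+1)f(\mu+Q(b))$. This proves (2.10). The choice $b=\Lambda(0)$ and the definition of $V$ give (2.9).

For (2.11), apply Lemma 2.2.1 iii) with $B=(\mu+Q(S+1),\infty)$. Then use $Z_\mu(y)\le f(0)/f(\mu+\max(y,0))$. ∎

**Lemma 2.3.3 (Half-lines).** Suppose that $\varphi\sim\Lambda$. If one of $K(Q(rL),\sigma L)/L$ and $V(Q(rL),\sigma L)/L$ converges for all $r,\sigma>0$ to a finite continuous function, then the other has the same limit.

*Proof.* Fix $\delta>0$, so that $|\varphi-\Lambda|\le\delta\Lambda+C$ on $[0,\infty)$. Put $\mu=Q(rL)$ and $S=\sigma L$. For $0\le y\le Q(S+1)$,

$$
\log\{f(y)Z_\mu(y)\}=\varphi(\mu+y)-2\varphi(y)\le(1+\delta)V(\mu,S+1)+4\delta(S+1)+C.
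$$

This range of $y$ has length $e^{o(L)}$ by Lemma 2.3.1 i). The integral of $fZ_\mu$ over $y<0$ is at most $f(0)e^{\varphi(\mu)}$, whose logarithm obeys the same bound. By (2.9) and (2.11),

$$
V(\mu,\sigma L)\le K(\mu,\sigma L)\le(1+\delta)V(\mu,\sigma L+1)+4\delta\sigma L+o(L).
$$

Monotonicity in $S$, continuity of the limit and $\delta\downarrow0$ finish the proof. ∎

## 3 Asymptotic detection boundaries

### 3.1 The four types

Recall that $\Lambda$ is *regularly varying with index* $a$ if $\Lambda(tx)/\Lambda(x)\to t^a$ for every $t>0$. For $a>0$, this is equivalent to regular variation of its inverse $Q$ with index $1/a$ (Bingham et al., 1987, Theorem 1.5.12).

**Theorem 3.1.1 (Types of boundary).** Assume (U). Under the block maximum calibration, a detection boundary exists if and only if one of the following conditions holds as $x\to\infty$. The boundary is then the one shown.

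| Type | Tail condition | $\rho(\gamma)$ |
|---|---|---|
| 0 | $\varphi(2x)/\Lambda(x)\to\infty$ | $0$ |
| I | $\Lambda(x)/\log x\to\nu\in(0,\infty)$ | $\frac{\nu}{\nu+1}(2\gamma-1)$ |
| II | $\Lambda(x)/\log x\to\infty$ and $\sup_{0\le y\le x}\{\Lambda(x+y)-2\Lambda(y)\}\sim\Lambda(x)$ | $2\gamma-1$ |
| III | $\Lambda$ is regularly varying with index $a\in(1,\infty)$ | $\rho_a(\gamma)$ |

Student's $t_\nu$ is of type I. Exponential, stretched exponential and lognormal tails are of type II. Type 0 contains both very light tails, such as $\Lambda(x)\sim e^x$, and very heavy ones, such as $\Lambda(x)\sim\log\log x$.

**Corollary 3.1.2 (Gaussian and Cauchy boundaries).** In the setting of Theorem 3.1.1, the boundary is $\gamma-1/2$ if and only if $\bar F(x)=x^{-1+o(1)}$. It is $\rho_2$ if and only if $\Lambda$ is regularly varying with index two. No other boundary equals $\gamma-1/2$ for all $\gamma$ close to $1/2$.

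*Proof.* The initial slopes in the table are $0$, $2\nu/(\nu+1)$, $2$ and $(2^{1/(a-1)}-1)^{a-1}$. They equal one only for $\nu=1$ and for $a=2$. These two curves differ on $(3/4,1)$. ∎

We prove sufficiency now. Necessity needs the two propositions that follow.

*Proof of sufficiency in Theorem 3.1.1.* In each case we compute (2.2), with $\mu=Q(rL)$, and apply Proposition 2.2.2 i).

*Type 0.* Suppose that $K(\mu,\sigma L)=O(L)$ along a sequence. By (2.6) and (2.9), $\log Q(rL)=O(L)$ along it. For $0<\eta<\min(r,\sigma)$, (2.10) then gives

$$
K(\mu,\sigma L)\ge\varphi(2Q(\eta L))-O(L).
$$

Since $\varphi(2Q(\eta L))/L\to\infty$, this is a contradiction. So $\Delta\equiv\infty$.

*Type I.* By Lemma 2.3.1 ii), $\varphi(x)\sim(\nu+1)\log x$. Since $\log Q(L)=O(L)$, uniformly over $0\le y\le Q(\sigma L+1)$ we have

$$
\log Z_\mu(y)=(\nu+1)\log\frac{1+\mu+y}{1+y}+o(L)\le\varphi(\mu)+o(L).
$$

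The last bound also holds for $y<0$. By (2.9) and (2.11), $\Delta(r,\sigma)=(1+1/\nu)r$.

*Type II.* Taking $y=1$ in the tail condition gives $\Lambda(x+1)\sim\Lambda(x)$, so $\varphi\sim\Lambda$. For $y>\mu$, the condition with the two arguments exchanged gives

$$
\Lambda(\mu+y)-2\Lambda(y)\le2\Lambda(\mu)-(1-o(1))\Lambda(y)\le(1+o(1))\Lambda(\mu).
$$

Hence $V(\mu,\sigma L)\sim rL$, and Lemma 2.3.3 gives $\Delta(r,\sigma)=r$.

*Type III.* Suppose that $\Lambda$ is regularly varying with any index $a>0$. Lemma 2.3.1 iii) gives $\varphi\sim\Lambda$. By monotonicity, the limits $Q(bL)/Q(L)\to b^{1/a}$ and $\Lambda(tQ(L))/L\to t^a$ are uniform over bounded $b,t\ge0$. Lemma 2.3.3 yields

$$
\Delta(r,\sigma)=\max_{0\le b\le\sigma}\{(r^{1/a}+b^{1/a})^a-2b\}.\tag{3.1}
$$

The boundary is therefore

$$
\min_{0\le b\le1-\gamma}\{(2\gamma-1+2b)^{1/a}-b^{1/a}\}^a.
$$

For $a>1$, the expression decreases up to $b=(2\gamma-1)/(2^{a/(a-1)}-2)$ and increases afterwards. This point is at most $1-\gamma$ exactly when $\gamma\le1-2^{-a/(a-1)}$. Substitution gives (1.1). ∎

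### 3.2 The density at the calibrated shift

The first step towards necessity uses the boundary near $\gamma=1$.

**Proposition 3.2.1.** Assume (U), and suppose that $\log Q(L)\le C_0L$ for large $L$. Let a calibration $M$ have a boundary $\rho\not\equiv0$, and put $w=\Delta(1,0+)\in(0,\infty)$. Then

$$
\varphi(M(L))\sim wL,\qquad M((1+\delta)L)-M(L)\to\infty\quad\text{for every }\delta>0.
$$

*Proof.* For $\eta>0$ put $x_\eta(L)=M(L)+Q(\eta L)$. Apply (2.11) with $S=\eta L/2$, and (2.10) with $b=\eta L$ and $S=2\eta L$. We obtain

$$
w\le\liminf\frac{\varphi(x_\eta(L))}L\le\limsup\frac{\varphi(x_\eta(L))}L\le\Delta(1,2\eta)+(2+C_0)\eta.\tag{3.2}
$$

To remove the term $Q(\eta L)$, we first show that $Q$ grows at least like a power.

Fix $N>\max\{(1+C_0)/w,\ \Delta(1,1)+2\}$. By (2.8) and (3.2), for large $L$ we have $\varphi(Q(L/N))<\varphi(x_{N^{-5}}(L))$. Thus $Q(L/N)\le M(L)+Q(L/N^5)$. On the other hand, (2.9) gives

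$$
\Lambda(M(L)+Q(L))\le K(M(L),L)+2L\le NL.
$$

Together these inequalities show that, for large $L$,

$$
Q(NL)-Q(L)\ge M(L)\ge Q(L/N)-Q(L/N^5).
$$

Apply this at $L/N$ and at $L/N^2$, and add. By monotonicity,

$$
Q(L)-Q(L/N^3)\ge2\{Q(L/N^3)-Q(L/N^6)\}.
$$

So $P(L)=Q(L)-2Q(L/N^3)$ satisfies $P(L)\ge P(L/N^3)$ for large $L$, and is bounded below. Since $Q\to\infty$, eventually $Q(L)\ge\frac32Q(L/N^3)$, and hence

$$
Q(L)\ge2Q(L/N^6).\tag{3.3}
$$

Given $\delta>0$, choose $\eta$ so that the right side of (3.2) is less than $(1+\delta)w$, and put $\eta'=\eta/N^6$. The lower bound in (3.2), used at $(1+\delta)L$, shows that eventually

$$
\varphi\big(M((1+\delta)L)+Q(\eta'L)\big)>\varphi\big(M(L)+Q(\eta L)\big).
$$

As $\varphi$ is non-decreasing, (3.3) gives

$$
M((1+\delta)L)\ge M(L)+Q(\eta L)-Q(\eta'L)\ge x_{\eta'}(L).
$$

This proves the second claim. With (3.2) it also gives $\liminf\varphi(M(L))/L\ge w/(1+\delta)$. Finally, $M(L)\le x_\eta(L)$ gives $\limsup\varphi(M(L))/L\le(1+\delta)w$. Let $\delta\downarrow0$. ∎

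### 3.3 Curved boundaries

When the boundary is not a line, we obtain uncountably many functional equations for $Q$. Their only common solutions are powers. The periodicity step below is an elementary case of the theorem of Choquet and Deny (1960), and we include its proof.

**Proposition 3.3.1.** Assume (U). Suppose that $V(Q(L),\sigma L)/L\to v(\sigma)$ for every $\sigma>0$, where $v$ is finite, continuous and not constant. Then $Q$ is regularly varying with a positive index.

*Proof.* The function $v$ is non-decreasing and at least one. Let

$$
\Sigma=\{\sigma>0:v(\sigma')<v(\sigma)\text{ for all }\sigma'<\sigma\}.
$$

For each level strictly between $\inf v$ and $\sup v$, the first point at which $v$ reaches that level lies in $\Sigma$. So $\Sigma$ is uncountable.

*Step 1: an approximate equation.* Fix $\sigma\in\Sigma$ and put $c=v(\sigma)+2\sigma$. Let $\sigma'<\sigma$. For large $L$ we have $V(Q(L),\sigma L)>V(Q(L),\sigma'L)$, so the supremum defining the former may be restricted to $y>Q(\sigma'L)$. Consequently

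$$
V(Q(L),\sigma L)+2\sigma'L\le\Lambda(Q(L)+Q(\sigma L))\le V(Q(L),\sigma L)+2\sigma L.
$$

Letting $\sigma'\uparrow\sigma$, the middle term is asymptotic to $cL$. Thus, for $c'<c<c''$ and large $L$,

$$
Q(c'L)\le Q(L)+Q(\sigma L)\le Q(c''L).\tag{3.4}
$$

Since $c>\max(1,\sigma)$, the left inequality gives $Q(tL)\le2Q(L)$ for some $t>1$ and all large $L$. By iteration, $Q(2L)\le CQ(L)$ for large $L$.

*Step 2: an exact equation.* Let $L_n\to\infty$. By Step 1, the ratios $Q(xL_n)/Q(L_n)$ are eventually bounded away from zero and infinity for each $x>0$. By Helly's theorem, a subsequence converges to a positive, non-decreasing, right-continuous function $q$ at its continuity points. We have $q(2x)\le Cq(x)$. Passing to the limit in (3.4) gives, for each $\sigma\in\Sigma$,

$$
q(cx)=q(x)+q(\sigma x).\tag{3.5}
$$

This holds first outside a countable set of $x$, and then for all $x>0$ by right-continuity.

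*Step 3: the exponent.* Let $p>0$ be the unique solution of $c^{-p}+(\sigma/c)^p=1$. Put $\lambda=(\sigma/c)^p$ and $u(t)=e^{-pt}q(e^t)$. Then (3.5) reads

$$
u(t)=(1-\lambda)\,u(t-\log c)+\lambda\,u(t-\log(c/\sigma)).\tag{3.6}
$$

Both steps $\log c$ and $\log(c/\sigma)$ are positive. Let $\ell$ be the larger one. For $t\ge s$, iterating (3.6) writes $u(t)$ as a convex combination of values of $u$ on $[s-\ell,s)$. Since $q$ is monotone and $q(2x)\le Cq(x)$, these values are within a fixed factor of $u(s)$, uniformly in $s$.

Hence $u$ is bounded away from zero and infinity on $\mathbb R$. In particular $p=\lim_{x\to\infty}\log q(x)/\log x$, so $p$ is the same for all $\sigma\in\Sigma$. By its definition, $p$ does not depend on the subsequence either.

*Step 4: periodicity.* Let $W_n$ be binomial with parameters $n$ and $\lambda$. Iterating (3.6) $n$ times gives $u(t)=\mathbb E\,u(t-n\log c+W_n\log\sigma)$. The binomial probabilities are unimodal, so

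$$
|u(t+\log\sigma)-u(t)|\le2\sup u\cdot\max_k\mathbb P(W_n=k)\longrightarrow0.
$$

Thus $\log\sigma$ is a period of $u$ for every $\sigma\in\Sigma$. The periods form an uncountable subgroup of $\mathbb R$, which is dense. A right-continuous function with dense periods is constant.

So $q$ is a multiple of $x^p$, and convergence at $x=1$ shows that $q(x)=x^p$. Every sequence has a subsequence with this limit, and therefore $Q(xL)/Q(L)\to x^p$. ∎

*Proof of necessity in Theorem 3.1.1.* Suppose that a boundary $\rho$ exists. If $\rho\equiv0$, then $K(Q(L),L/2)/L\to\infty$ by Proposition 2.2.2. By (2.11), $\varphi(2Q(L))/L\to\infty$, which is type 0.

Otherwise $\Delta$ is finite, and (2.6) and (2.9) give

$$
\log Q(L)\le\varphi(Q(L))\le K(Q(L),L)+C=O(L).
$$

Proposition 3.2.1 applies with $M=Q$ and shows that $\varphi\sim w\Lambda$. Here $w\ge1$, because $V(Q(L),\sigma L)\ge L-2\Lambda(0)$. If $w>1$, Lemma 2.3.1 i) gives type I with $\nu=1/(w-1)$.

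If $w=1$, the same lemma gives $\Lambda(x)/\log x\to\infty$, and Lemma 2.3.3 gives $V(Q(L),\sigma L)/L\to\Delta(1,\sigma)$. When $\Delta(1,1)=1$, the case $\sigma=1$ is the condition of type II.

When $\Delta(1,1)>1=\Delta(1,0+)$, Proposition 3.3.1 shows that $\Lambda$ is regularly varying with some index $a>0$. For $a\le1$, formula (3.1) would give $\Delta(1,1)=1$. Hence $a>1$, which is type III. ∎

### 3.4 Other calibrations

One might hope to find new curves by changing the calibration. This is not possible when the noise has a positive tail index, finite or infinite. The infinite case covers every density satisfying (U) with all moments finite.

**Theorem 3.4.1 (Uniqueness of the calibration).** Assume (U), and suppose that $\Lambda(x)/\log x\to\nu\in(0,\infty]$. Let a calibration $M$ have a detection boundary $\rho\not\equiv0$. Then $\Lambda(M(L))\sim\kappa L$ for some $\kappa\in(0,\infty)$. The noise is of type I, II or III, and $\kappa\rho$ is the corresponding boundary of Theorem 3.1.1.

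*Proof.* We have $\log Q(L)=O(L)$, so Proposition 3.2.1 gives $\varphi(M(L))\sim wL$. If $\nu<\infty$, the first claim follows from Lemma 2.3.1 ii).

If $\nu=\infty$, fix $\delta>0$ and put $L=\varphi(x)/w$. For large $x$, the two conclusions of Proposition 3.2.1 give $M((1+\delta)L)>x$ and then $M((1+\delta)^2L)\ge x+1$. Hence $\varphi(x+1)\le(1+\delta)^3\varphi(x)$. Lemma 2.3.1 iii) gives $\varphi\sim\Lambda$, and the first claim follows again.

In both cases, for every $\delta\in(0,1)$ and large $L$,

$$
M((1-\delta)L/\kappa)\le Q(L)\le M((1+\delta)L/\kappa).
$$

By (2.3) and Lemma 2.2.1 i), $\kappa\rho$ is the boundary under the block maximum calibration. Apply Theorem 3.1.1. ∎

**Example 3.4.2 (A log-concave density without a boundary).** Let

$$
f(x)\propto\exp\Big[-x^2\Big\{1+\tfrac1{10}\sin\log(1+x^2)\Big\}\Big].
$$

The second derivative of $x^2\sin\log(1+x^2)$ is bounded by $16$ in absolute value. So $0.4\le(-\log f)''\le3.6$, and $f$ is smooth, symmetric and log-concave. Lemma 2.3.1 iii) gives $\varphi\sim\Lambda$, and both are of order $x^2$. This excludes types 0 and I.

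The ratio $\Lambda(2x)/\Lambda(x)$ does not converge, which excludes type III. Its lower limit is at least $36/11>3$, which excludes type II on taking $y=x$.

Thus $f$ has no boundary under the block maximum calibration, and the partition described in Proposition 3.4.1 of Jiang (2020) need not exist. By Theorem 3.4.1, no other calibration gives this density a bounded non-zero boundary.

## 4 Mixtures without unimodality

### 4.1 Prescribed boundaries with a Cauchy tail

Under (U), the relation $\bar F(x)\sim1/(\pi x)$ forces the line $\gamma-1/2$. Without (U), the same tail probability is compatible with an infinite-dimensional family of curves. Let $f_0$ be the standard Cauchy density.

**Theorem 4.1.1.** Let $\theta:(1/2,1)\to[1/3,1/2]$ be continuous and non-decreasing. There is a symmetric positive density $f\le Cf_0$, with $\bar F(x)\sim1/(\pi x)$, whose boundary under the block maximum calibration is

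$$
\rho(\gamma)=\theta(\gamma)(2\gamma-1).
$$

*Proof.* Put $R(d,\sigma)=d\,\theta((d+\sigma)/(d+2\sigma))$. This function is continuous, homogeneous, strictly increasing in $d$ and non-increasing in $\sigma$. Define $\Delta$ by $R(\Delta(r,\sigma),\sigma)=r$. Then $\Delta$ is homogeneous, non-decreasing in each argument and continuous, and

$$
2r\le\Delta(r,\sigma)\le3r.\tag{4.1}
$$

By Proposition 2.2.2 i), it is enough to construct $f$ for which the limit (2.2) is this $\Delta$.

*Construction.* We cut narrow troughs into $f_0$. For integers $j\ge3$ and $0<t\le1/\log j$, set

$$
h(j+t)=t\,j^2\exp\{-\Delta(\log j,\log(1/t))\}.
$$

Set $h=1$ elsewhere on $[0,\infty)$, and extend it evenly. By (4.1), $0<h\le1$. Let $f=f_0h+\beta\mathbf 1_{[-1,1]}$, where $\beta\ge0$ restores the total mass.

The troughs occupy a vanishing fraction of the interval $[j,j+1]$. Hence $\bar F(x)\sim1/(\pi x)$, and $\mu=Q(rL)$ satisfies $\log\mu=rL+O(1)$.

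*Lower bound on $K$.* Let $\sigma'<\sigma$, $\tau=e^{-\sigma'L}$, $j=\lceil\mu\rceil$ and $A=[j,j+\tau]$. For large $L$ we have $G(A)\ge f_0(2)\tau\ge e^{-\sigma L}$. Monotonicity of $\Delta$ gives

$$
F(A)\le\tau^2\exp\{-\Delta(\log j,\sigma'L)\}.
$$

Thus $\liminf K(\mu,\sigma L)/L\ge\Delta(r,\sigma')$.

*Upper bound on $K$.* Let $\sigma'>\sigma$ and $\tau=e^{-\sigma'L}$. Let $B$ consist of the points within distance $\tau$ of an integer, together with those for which $|x|>2\mu+1/\tau$. Since $f\le Cf_0$, we have $G(B)\le C\tau\le e^{-\sigma L}/2$ for large $L$.

On $J_j=\{x:j\le|x|<j+1\}$ we have $g\le C(1+|j-\mu|)^{-2}$. For $j\ge3$,

$$
\int_{J_j\setminus B}\frac1f\le Cj^2+C\int_\tau^1e^{\Delta(\log j,\log(1/t))}\frac{dt}t\le CL\,e^{\Delta(\log j,\sigma'L)}.
$$

For $j<3$ the integral is bounded. The sets $J_j$ with $j\le2\mu$ therefore contribute at most $CL\exp\{\Delta(\log(2\mu),\sigma'L)\}$ to $\int_{B^c}g^2/f$. By (4.1), the remaining sets contribute at most

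$$
CL\sum_{2\mu<j\le2\mu+1/\tau}j^{-4}j^3=O(L^2).
$$

Lemma 2.2.1 iii) gives $\limsup K(\mu,\sigma L)/L\le\Delta(r,\sigma')$. Letting $\sigma'\to\sigma$ in both bounds completes the proof. ∎

## 5 Further discussion

### 5.1 Threshold tests

Arias-Castro and Ying (2019) and Jiang (2020) observed that the largest observations need not be the informative ones under power-law noise. Among densities satisfying (U) that have a non-zero block maximum boundary, this can affect the boundary only in type I.

Indeed, let the noise be of type II or III and let $r>\rho(\gamma)$. Lemma 2.3.3 supplies a half-line $A$ with $m\varepsilon G(A)\to\infty$ and $m\varepsilon^2G(A)^2/F(A)\to\infty$. By Chebyshev's inequality, the number of observations in $A$ gives a consistent test. The half-line depends on $(\gamma,r)$.

### 5.2 Conclusions

For bounded unimodal noise satisfying (U), the known lines and the curves $\rho_a$ exhaust the detection boundaries under the block maximum calibration. Theorem 3.1.1 gives the exact domain of each, and in particular the exact range of validity of Jiang's Gaussian and Cauchy boundaries.

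The results are of first order and concern two-point mixtures with $1/2<\gamma<1$. We have not treated unbounded densities, or general calibrations when the tail index is zero or does not exist. Theorem 4.1.1 shows that the classification fails without unimodality, but it does not list all the boundaries that can then occur.

## Bibliography

Arias-Castro, E. and Ying, A. (2019). Detection of sparse mixtures: higher criticism and scan statistic. *Electronic Journal of Statistics*, 13(1):208–230.

Bingham, N. H., Goldie, C. M., and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Cai, T. T. and Wu, Y. (2014). Optimal detection of sparse mixtures against a given null distribution. *IEEE Transactions on Information Theory*, 60(4):2217–2232.

Choquet, G. and Deny, J. (1960). Sur l'équation de convolution $\mu=\mu*\sigma$. *Comptes Rendus de l'Académie des Sciences*, 250:799–801.

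Ditzhaus, M. (2019). Signal detection via Phi-divergences for general mixtures. *Bernoulli*, 25(4A):3041–3068.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics*, 32(3):962–994.

Gnedenko, B. (1943). Sur la distribution limite du terme maximum d'une série aléatoire. *Annals of Mathematics*, 44(3):423–453.

Ingster, Y. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics*, 6(1):47–69.

Jiang, Z. (2020). *Multiple Testing with Test Statistics Following Heavy-tailed Distributions*. PhD thesis, École Polytechnique Fédérale de Lausanne.

Kotekal, S. (2022). Statistical limits of sparse mixture detection. *Electronic Journal of Statistics*, 16(2). arXiv:2104.02507.
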